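# THE SPECTRUM OF THE STIFFNESS MATRIX PRECONDITIONER FOR MATÉRN COVARIANCE MATRICES ON IRREGULAR MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power $L^\tau$ of the finite element stiffness matrix has been proposed as a preconditioner for a Matérn covariance matrix $K$, in the expectation that it leaves only a few outlying eigenvalues to be deflated. We study this expectation on quasi-uniform meshes of a convex polytope in dimension $d=2,3$, for $\tau\ge2$ and Sobolev order $\sigma=\nu+d/2\ge2$. Call a mesh irregular if $L$ fails, in mean square, to annihilate harmonic quadratics; small independent displacements of the sites produce such a mesh with high probability. On irregular meshes we determine every eigenvalue of $L^\tau K$ up to a constant factor. For $\tau=\sigma>2$ the spectrum is not clustered, but has a power-law tail at each end. Moreover, once order $n^{1-1/d}$ of the $n$ eigenvalues are discarded at each end, no function of $L$ beats $L^2$ by more than a constant factor, however smooth the field. For $\tau=\sigma=3$ we give a necessary and sufficient mesh condition for clustering. For $\tau=\sigma=2$, an explicit deflation space of optimal order of dimension gives a bounded condition number on every quasi-uniform mesh.

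**Key words.** Matérn covariance, stiffness matrix, preconditioning, eigenvalue clustering, deflation, block conjugate gradient

**AMS subject classifications.** 65F08, 65F10, 65N30, 60G60

**1. Introduction.** Likelihood computations for Gaussian processes lead to linear systems with a dense covariance matrix $K$, whose conditioning deteriorates as the sites fill a fixed domain. For the Matérn model with smoothness $\nu$, the inverse covariance operator is elliptic of order $2\sigma$, where $\sigma=\nu+d/2$. It is therefore natural to precondition with a power of a discrete Laplacian. Chen [2] takes $L^\tau$, where $L$ is the stiffness matrix of a triangulation of the sites and $\tau$ is $\sigma$ rounded to an integer. In examples with $d=2$, $\nu=2$, and about a thousand sites, he observes a narrow band of eigenvalues with few outliers. This motivates his combination of the block conjugate gradient (CG) algorithm [12] with deflation [13]. We ask how many outliers there are as the number $n$ of sites grows, and whether the power should really follow the smoothness.

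The existing theory of such preconditioners concerns structured sites. Stein, Chen, and Anitescu [16] obtain bounded condition numbers from difference filters, on regular grids and in one dimension. Chen [3] proves equal distribution results on regular grids and extends the construction to finite element meshes. A related preconditioner for thin-plate splines, which correspond to $\sigma=2$, goes back to Sibson and Stone [15]. Sparse inverse Cholesky factors [14, 4] are a different and very effective approach, which we do not study here.

Powers of $L$ also serve as models in their own right. With a lumped mass matrix, they give the precision matrices of Lindgren, Rue, and Lindström [8]. Guinness [6] compares these with the inverse Matérn covariance on grids, finds discrepancies by constant factors, and suggests irregular sites as a further problem. On general meshes the cotangent Laplacian is known to converge only weakly [7]. To our knowledge, the effect of this inconsistency on the spectrum of $L^\tau K$ has not been determined.

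In this paper we determine it for quasi-uniform meshes of a convex polytope, with $d=2,3$ and $\sigma,\tau\ge2$. Suppose the mesh is irregular in the sense of (2.9) below. After a normalization, the $k$th smallest and $k$th largest eigenvalues of $L^\tau K$, for $k\le(n+1)/2$, have the exact orders

$$\Big(\frac kn\Big)^{2(\tau-2)/d}\qquad\text{and}\qquad \rho(k):=\Big(\frac nk\Big)^{2(\sigma-2)/d}+\Big(\frac{n^{1-1/d}}k\Big)^{(2\sigma-1)/(d-1)}.\tag{1.1}$$

Raising the power beyond two thus leaves the order of the large eigenvalues unchanged and creates a tail of small ones. Neither a bounded diagonal scaling nor another function of the scaled matrix can restore a cluster when $\sigma>2$. The reason is that an irregular mesh carries two notions of a smooth vector: a sample of a smooth function, and a combination of low eigenvectors of $L$. They agree only to second order.

We also characterize the meshes on which clustering occurs for $\sigma=\tau=3$. For uniformly distributed sites in the plane, which are not quasi-uniform, we prove a lower bound on the upper tail that rules out clustering. All results concern eigenvalues and the condition numbers in CG error bounds; we do not prove lower bounds on iteration counts. The next section fixes the setting and collects the standard facts that we use.

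**2. Matérn matrices and stiffness matrices.** Let $\Omega_0\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope. Consider a conforming simplicial mesh in which every element has diameter at most $h$ and contains a ball of radius $\gamma h$. The *sites* $x_1,\dots,x_n$ are its interior vertices, so $n\asymp h^{-d}$. We measure all lengths in units of $h$ and write $\Omega=h^{-1}\Omega_0$. This only multiplies the stiffness matrix by a scalar.

With $\psi_i$ the hat function at $x_i$ and $\omega_i$ its support, $L_{ij}=\int\nabla\psi_i\cdot\nabla\psi_j$. To allow for mass scaling, let $D$ be any diagonal matrix with entries between two fixed positive constants, and set

$$S=D^{-1}L,\qquad M_\tau=DS^\tau,\qquad \langle u,v\rangle=u^TDv,\qquad \|u\|^2=\langle u,u\rangle .$$

The choice $D=I$ gives $M_\tau=L^\tau$. Throughout, $\sigma\ge2$ and $\tau\ge2$ are real numbers, $J=\lceil\sigma\rceil+1$, and $h$ is sufficiently small. Constants in $\lesssim$ and $\asymp$ may depend on $\Omega_0$, $\gamma$, $\tau$, the Matérn parameters, and the bounds on $D$.

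We write $|F|_{j,Z}$ for the $H^j(Z)$ seminorm, omitting $Z$ when it is the whole domain of $F$. The vector of values of $F$ at the sites is $\underline F$, and $u_h=\sum u_i\psi_i$. Eigenvalues are numbered in increasing order.

Let $K$ be the Matérn covariance matrix of the sites, multiplied by $h^{-2\nu}$. In our units its spectral density is comparable to $(h^2+|\xi|^2)^{-\sigma}$. Define

$$\|F\|_*^2=\int(h^2+|\xi|^2)^\sigma|\hat F(\xi)|^2\,d\xi,\qquad \|u\|_*^2=u^TK^{-1}u.$$

The kernel interpolant $F_u$ of $u$ depends linearly on $u$. Its minimum norm property [17, Chaps. 10 and 13] gives

$$\|F_u\|_*\asymp\|u\|_*,\qquad \|\underline F\|_*\lesssim\|F\|_*.\tag{2.1}$$

For $1\le\ell\le1/h$, the *splitting at scale $\ell$* is $F=F^\flat+F^\sharp$, where $F^\flat$ contains the frequencies $|\xi|\le1/\ell$. Plancherel's theorem yields

$$|F^\flat|_J\lesssim\ell^{\sigma-J}\|F\|_*,\qquad |F^\sharp|_j\lesssim\ell^{\sigma-j}\|F\|_*\quad(j=0,1,2),\tag{2.2}$$

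$$\|F\|_*\lesssim\ell^{-\sigma}\big(|F|_0+\ell^J|F|_J\big).\tag{2.3}$$

The Sobolev embedding on each element, and interpolation by disjoint bumps of fixed size, give respectively

$$\|\underline F\|\lesssim\|F\|_{H^2(\Omega)},\qquad \|u\|_*\lesssim\|u\|.\tag{2.4}$$

We next recall some finite element estimates [1]. We have $\|u\|\asymp|u_h|_0$, and $|u_h|_1^2$ is comparable to the sum of the squared differences of $u_h$ along the edges. Let $\mathcal IF$ be the piecewise linear interpolant at all vertices, including those on $\partial\Omega$. On each element $T$, $\|F-\mathcal IF\|_{H^1(T)}\lesssim|F|_{2,T}$. Consequently,

$$(\mathcal LF)_i:=\int\nabla\psi_i\cdot\nabla\mathcal IF=\int\nabla\psi_i\cdot\nabla(\mathcal IF-F)-\int\psi_i\Delta F,\qquad |(\mathcal LF)_i|\lesssim|F|_{2,\omega_i}.\tag{2.5}$$

Note that $\mathcal L$ annihilates affine functions, and that $(\mathcal LF)_i=(L\underline F)_i$ if $F$ vanishes at the boundary neighbors of $x_i$.

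For $U\in H^2(\Omega)\cap H^1_0(\Omega)$, the Ritz vector $RU$ is defined by $(LRU)_i=-\int\psi_i\Delta U$. Since $\Omega$ is convex, $H^2$ regularity [5, Chap. 3] and the Aubin–Nitsche estimate give

$$h^2|U|_0+h|U|_1+|U|_2\lesssim|\Delta U|_0,\qquad \|RU-\underline U\|+|(RU)_h-U|_0\lesssim|U|_2.\tag{2.6}$$

Choose uniformly bounded functions $\psi_i^*$, supported in $\omega_i$, with $\int\psi_i^*\psi_j=\delta_{ij}$. The *lift* of a vector $v$ is the function $U_v\in H^1_0(\Omega)$ with $-\Delta U_v=\sum_i(Lv)_i\psi_i^*$. It satisfies

$$RU_v=v,\qquad |\Delta U_v|_0\lesssim\|Sv\|.\tag{2.7}$$

Comparison with the Dirichlet eigenvalues of $\Omega$ shows that

$$(k/n)^{2/d}\lesssim\lambda_k(S)\lesssim1.\tag{2.8}$$

Finally, let $\delta$ be the maximum of $n^{-1/2}|\mathcal Lq|$ over harmonic quadratics $q$ whose Hessian has unit Frobenius norm. Here $|\cdot|$ is the Euclidean norm. Fix $\delta_0>0$, and call the mesh *irregular* if

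$$\delta\ge\delta_0.\tag{2.9}$$

This condition does not involve $D$ and can be checked in $O(n)$ operations. Where it is assumed, constants may also depend on $\delta_0$.

**3. The spectrum.** The eigenvalues of $M_\tau K$ are the stationary values of $m_\tau(u)/\|u\|_*^2$, where $m_p(u)=\langle u,S^pu\rangle$. We estimate them by the Courant–Fischer theorem. Observe that

$$m_1(u)=|u_h|_1^2,\qquad m_2(u)=\|Su\|^2,\qquad m_3(u)=|(Su)_h|_1^2.$$

The function $p\mapsto m_p(u)$ is log-convex, and $m_p\lesssim m_{p'}$ for $p\ge p'$. A length $\ell$ is *admissible* if $\ell_0\le\ell\le c_0/h$, for a sufficiently large constant $\ell_0$ and a sufficiently small constant $c_0$. We denote by $\Gamma$ the set of points of $\overline\Omega$ within distance one of $\partial\Omega$.

**3.1. Bounds valid on every mesh.** We begin by approximating a vector with a smooth sample.

**LEMMA 3.1.** *For every $v$ and $1\le\ell\le1/h$ there is a vector $y$ with*

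$$\|v-y\|\lesssim\ell^2\|Sv\|,\qquad \|y\|_*\lesssim\ell^{2-\sigma}\|Sv\|.$$

*In particular, $\|v\|_*\lesssim\|Sv\|$, and $\lambda_k(M_\tau K)\gtrsim(k/n)^{2(\tau-2)/d}$ for all $k$.*

*Proof.* Apply a rescaled Sobolev extension operator of $\Omega_0$ to $U_v$. By (2.6) and (2.7), the extension $U$ satisfies $\int(h^2+|\xi|^2)^2|\hat U|^2\lesssim\|Sv\|^2$ and $\|v-\underline U\|\lesssim\|Sv\|$. Splitting at scale $\ell$, we get

$$\|U^\flat\|_*\lesssim\ell^{2-\sigma}\|Sv\|,\qquad \|U^\sharp\|_{H^2}\lesssim\ell^2\|Sv\|.$$

Take $y=\underline{U^\flat}$. The case $\ell=1$ and (2.4) give $\|v\|_*\lesssim\|Sv\|$. Hence $\lambda_k(M_\tau K)\gtrsim\lambda_k(S)^{\tau-2}$, and (2.8) applies. $\square$

For upper bounds, take cubes from a tiling of side $\ell\in[1,1/h]$, with union $Z$, and split $F_u$ at scale $\ell$. Require $F_u^\flat$ to be orthogonal, on each cube, to the polynomials of degree less than $J$. This places $O(1)$ linear conditions per cube on $u$. Under them, the Bramble–Hilbert lemma and (2.2) give

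$$|F_u|_{j,Z}\lesssim\ell^{\sigma-j}\|u\|_*\qquad(j=0,1,2).\tag{3.1}$$

For $\ell=1/h$, the definition of $\|\cdot\|_*$ gives (3.1) without any conditions.

**LEMMA 3.2.** *For all $k$, $\lambda_{n+1-k}(M_\tau K)\lesssim\rho(k)$.*

*Proof.* Let $F=F_u$. The vectors $Lu$ and $\mathcal LF$ differ only through the values of $F$ at boundary vertices. Hence

$$m_\tau(u)\lesssim\|Su\|^2\lesssim|F|_{2,\Omega}^2+\|F\|_{H^2(\Gamma)}^2.$$

Use (3.1) for the $O(n\ell_1^{-d})$ cubes of side $\ell_1$ that meet $\Omega$. The first term is then $O(\ell_1^{2\sigma-4}\|u\|_*^2)$.

Use it again for the $O(n^{1-1/d}\ell_2^{1-d})$ cubes of side $\ell_2$ that meet $\Gamma$. The set $\Gamma$ lies in a bounded number of slabs of unit width. The one-dimensional Sobolev inequality, along the coordinate direction most transversal to each slab, gives on every such cube $Q$

$$|F|_{0,Q\cap\Gamma}^2\lesssim\ell_2^{-1}|F|_{0,Q}^2+\ell_2|F|_{1,Q}^2.$$

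The second term is therefore $O(\ell_2^{2\sigma-1}\|u\|_*^2)$.

Take $\ell_1=C(n/k)^{1/d}$ and $\ell_2=C(n^{1-1/d}/k)^{1/(d-1)}$, both truncated to $[1,1/h]$. For large $C$, fewer than $k$ conditions have been imposed. $\square$

The same argument, with (2.4), bounds the unpreconditioned matrix:

$$1\lesssim\lambda_{n+1-k}(K)\lesssim(n/k)^{2\sigma/d}.\tag{3.2}$$

The boundary term in $\rho$ is attained on every mesh.

**LEMMA 3.3.** *For admissible $\ell$, there is a subspace of dimension $\gtrsim n^{1-1/d}\ell^{1-d}$ on which $m_\tau(u)\gtrsim\ell^{2\sigma-1}\|u\|_*^2$.*

*Proof.* Choose that many disjoint balls of radius $3\ell$, with centers $y_a$ on one facet of $\Omega$, that meet no other facet. Let $\chi$ be smooth, equal to one on the unit ball, and supported in the ball of radius two. Set

$$F=\sum_ac_a\chi\big((x-y_a)/\ell\big),\qquad u=\underline F,\qquad \text{normalized by }\sum_ac_a^2\ell^{d-1}=1.$$

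Then $|F|_j^2\lesssim\ell^{1-2j}$ and $\|u\|^2\lesssim\ell$. By (2.3), $\|u\|_*^2\lesssim\ell^{1-2\sigma}$. The squared values of $F$ at the vertices in $\Gamma$ sum to $O(1)$, and hence $m_1(u)\lesssim1$.

Along each inward normal that starts within $\ell/2$ of $y_a$, the function $u_h$ passes from $0$ to $c_a$ over a length of two. Thus $m_1(u)\gtrsim1$. Separating the sites in $\Gamma$ from the others and using (2.5), we find

$$1\lesssim u^TLu\lesssim\|Su\|+\|u\|\,|F|_2\lesssim\|Su\|+\ell^{-1}.$$

So $m_2(u)\gtrsim1$, and log-convexity gives $m_\tau\ge m_2^{\tau-1}/m_1^{\tau-2}\gtrsim1$. $\square$

**3.2. Irregular meshes.** Assume (2.9), let the homogeneous harmonic quadratic $q$ attain $\delta$, and tile space with half-open cubes $Q$ of admissible side $\ell$. Write $pQ$ for the concentric dilate of $Q$ by the factor $p$.

The entries of $\mathcal Lq$ are bounded, and the cubes with $7Q\not\subset\Omega$ contain only $O(\ell hn)$ sites. By averaging, we can therefore select $\gtrsim n\ell^{-d}$ cubes, with disjoint dilates $7Q\subset\Omega$, on each of which

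$$\sum_{x_i\in Q}(\mathcal Lq)_i^2\gtrsim\ell^d.$$

Let $Z_p$ be the union of their dilates $pQ$. Let $y_Q$ be the center of $Q$, and let $\chi_Q$ be a rescaled smooth cutoff, equal to one on $6Q$ and supported inside $7Q$. Our test functions are

$$U=\sum_Qc_Q\,\chi_Q(x)\,q(x-y_Q),\qquad \text{normalized by }\sum_Qc_Q^2\ell^d=1.\tag{3.3}$$

Each is a harmonic quadratic on every $6Q$ and satisfies

$$|U|_j\lesssim\ell^{2-j}\ \ (j\le J),\qquad \|\underline U\|_*\lesssim\ell^{2-\sigma},\qquad \sum_{x_i\in Z_1}(\mathcal LU)_i^2\gtrsim1.\tag{3.4}$$

We first show that these smooth samples look rough to $S$.

**LEMMA 3.4.** *On an irregular mesh and for admissible $\ell$, there is a subspace of dimension $\gtrsim n\ell^{-d}$ on which $m_\tau(u)\gtrsim\ell^{2\sigma-4}\|u\|_*^2$.*

*Proof.* Let $u=\underline U$, so that $Lu=\mathcal LU$ and $m_2(u)\asymp1$. Take a cutoff $0\le\eta\le1$, equal to one on $Z_1$ and supported in $Z_2$, with $|\nabla\eta|\lesssim1/\ell$. Put $z_i=\eta(x_i)(Su)_i$. Since $U$ is harmonic on the support of $z_h$, (2.5) gives

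$$1\lesssim z^TLu=\int\nabla z_h\cdot\nabla(\mathcal IU-U)\lesssim|z_h|_1\lesssim m_3(u)^{1/2}+\ell^{-1}.$$

Thus $m_3(u)\gtrsim1$. For $\tau\le3$ we have $m_\tau\gtrsim m_3$, and for $\tau>3$ we have $m_\tau\ge m_3^{\tau-2}/m_2^{\tau-3}$. In both cases $m_\tau(u)\gtrsim1$, and (3.4) completes the proof. $\square$

The converse phenomenon, that low modes of $S$ look rough to $K$, is harder. We need the following sampling inequality, of the type studied in [11].

**LEMMA 3.5.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, for every cube $Q\subset\Omega$ of side at least $C_\epsilon$ and every $G\in H^J(Q)$,*

$$|G|_{2,Q}\le\epsilon\Big(\sum_{x_i\in Q}G(x_i)^2\Big)^{1/2}+C_\epsilon|G|_{J,Q}.$$

*Proof.* Cut $Q$ into cubes of side between three and six. Each has a site in its interior, so the Poincaré and Sobolev inequalities give

$$|G|_{0,Q}\lesssim\Big(\sum_{x_i\in Q}G(x_i)^2\Big)^{1/2}+|G|_{1,Q}+|G|_{2,Q}.$$

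Now cut $Q$ into cubes of side between $r$ and $2r$. The interpolation inequality for intermediate derivatives gives

$$|G|_{1,Q}+|G|_{2,Q}\lesssim r^{-1}|G|_{0,Q}+r^{J-1}|G|_{J,Q}.$$

Insert the first bound into the second and take $r$ large. $\square$

**LEMMA 3.6.** *On an irregular mesh there is a constant $C_1$ with the following property. For admissible $\ell$, let $E$ be the span of the eigenvectors of $S$ with eigenvalues at most $C_1\ell^{-2}$. Then $E$ has a subspace $V$ of dimension $\gtrsim n\ell^{-d}$ on which $\|v\|_*\gtrsim\ell^{-2}\|v\|$.*

*Proof.* We replace $U$ by a vector that is exactly discrete harmonic near the selected cubes and nearly lies in $E$. We then show that this vector cannot be a smooth sample.

Let $z=RU$, with $U$ as in (3.3). Then $\|z\|\lesssim\ell^2$, $\|Sz\|\lesssim1$, and $Sz$ vanishes at the sites in $Z_5$. Let $0<\epsilon<1/2$ be a number to be fixed later, assume $\ell\ge1/\epsilon$, and put $N=\lceil\epsilon\ell\rceil$. With a constant $\Lambda\ge\lambda_n(S)$, define the Fejér polynomial $g$ of degree $N-1$ by

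$$g(\Lambda\sin^2\theta)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2.$$

On $[0,\Lambda]$ we have $0\le g\le1$ and $\lambda g(\lambda)\le\Lambda N^{-2}$. Markov's inequality also gives $1-g(\lambda)\lesssim N^2\lambda$. Hence $w=g(S)z$ satisfies

$$\|w\|\lesssim\ell^2,\qquad \|Sw\|\lesssim1,\qquad \|S^2w\|\lesssim N^{-2},\qquad \|w-z\|\lesssim N^2,\tag{3.5}$$

with constants independent of $\epsilon$. Since $S$ only couples sites at distance at most one, $Sw=g(S)Sz$ vanishes at the sites in $Z_4$.

It follows that the lift $U_w$ is harmonic in $Z_3$, and so is $H=U_w-U$. By (2.6), (2.7), and (3.5),

$$|H|_0\le|U_w-w_h|_0+|w_h-z_h|_0+|z_h-U|_0\lesssim N^2.$$

Interior estimates for harmonic functions now give

$$|H|_{2,Z_2}\lesssim\epsilon^2,\qquad |U_w|_{J,Z_2}=|H|_{J,Z_2}\lesssim\ell^{-1}.$$

Here we used that $J\ge3$ and that $U$ is quadratic on each $2Q$.

Split $F=F_w$ at scale one, and let $G=F^\flat-U_w$. At the sites, $\underline G=(w-\underline{U_w})-\underline{F^\sharp}$. Therefore

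$$\|\underline G\|\lesssim1+\|w\|_*,\qquad |G|_{J,Z_2}\lesssim\|w\|_*+\ell^{-1}.$$

At the sites in $Z_1$ we have $\mathcal LF=Lw=0$, while $F=U+H+G+F^\sharp$. Combining (3.4), (2.5), and Lemma 3.5 on each $2Q$, we obtain for large $\ell$

$$1\lesssim|H|_{2,Z_2}+|G|_{2,Z_2}+|F^\sharp|_2\lesssim\epsilon+(1+C_\epsilon)\big(\|w\|_*+\ell^{-1}\big).$$

Fix $\epsilon$ small, and then $\ell_0$ large. This gives $\|w\|_*\gtrsim1$.

Finally, let $v$ be the orthogonal projection of $w$ onto $E$. By Lemma 3.1 and (3.5),

$$\|w-v\|_*\lesssim\|S(w-v)\|\le C_1^{-1}\ell^2\|S^2w\|\lesssim C_1^{-1}\epsilon^{-2}.$$

For large $C_1$ we conclude that $\|v\|_*\gtrsim1\gtrsim\ell^{-2}\|v\|$. The map $(c_Q)\mapsto v$ is linear, and this bound shows that it is injective. Its range is $V$. $\square$

**3.3. The order of the eigenvalues.** We can now establish (1.1).

**THEOREM 3.7.** *In the setting of §2, suppose that the mesh is irregular or that $\sigma=\tau=2$. Then for $1\le k\le(n+1)/2$,*

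$$\lambda_k(M_\tau K)\asymp(k/n)^{2(\tau-2)/d},\qquad \lambda_{n+1-k}(M_\tau K)\asymp\rho(k).$$

*Without this supposition, the lower bound on $\lambda_k$ and the upper bound on $\lambda_{n+1-k}$ still hold.*

*Proof.* The last assertion is contained in Lemmas 3.1 and 3.2. These lemmas also show that the median eigenvalue is of order one. Thus $\lambda_k\lesssim1\lesssim\lambda_{n+1-k}$.

On an irregular mesh, take $\ell=c(n/k)^{1/d}$. Choose $c$ so small that $\ell\le c_0/h$ and that the dimension bounds in Lemmas 3.4 and 3.6 are at least $k$. If $\ell\ge\ell_0$, Lemma 3.4 gives $\lambda_{n+1-k}\gtrsim\ell^{2\sigma-4}$. On $V$ we have

$$m_\tau(v)\lesssim\ell^{-2\tau}\|v\|^2\lesssim\ell^{4-2\tau}\|v\|_*^2,$$

so $\lambda_k\lesssim\ell^{4-2\tau}$. If $\ell<\ell_0$, or if $\sigma=\tau=2$, both conclusions already follow from the bounds of order one.

In the same way, Lemma 3.3 with $\ell=c(n^{1-1/d}/k)^{1/(d-1)}$ supplies the second term of $\rho(k)$. $\square$

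Consider an irregular mesh and $\tau=\sigma>2$. For every fixed large $a$, the fraction of eigenvalues above $a$ is of order $a^{-d/(2\sigma-4)}$ for large $n$, and so is the fraction below $1/a$. The bulk of the spectrum does stay in a bounded range, as observed in [2], but the outliers form a positive proportion.

For integer $\sigma$, the precision matrix of [8] with Dirichlet conditions is a multiple of $D(c\,h^2I+S)^\sigma$, where $D$ is the lumped mass matrix. By (2.8), this is spectrally equivalent to $M_\sigma$, so the same statement describes its mismatch with $K^{-1}$.

One might hope that a better polynomial or rational function of $S$ would remove the tails. None does.

**THEOREM 3.8.** *Let the mesh be irregular, and let $M=Df(S)$, where $f$ is any function that is positive on the spectrum of $S$. For $1\le k\le(n+1)/2$,*

$$\frac{\lambda_{n+1-k}(MK)}{\lambda_k(MK)}\gtrsim\Big(\frac nk\Big)^{2(\sigma-2)/d},$$

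*with a constant independent of $f$. For $k\ge n^{1-1/d}$, this order is attained by $M_2=LD^{-1}L$.*

*Proof.* Choose $\ell\asymp(n/k)^{1/d}$ so that $\dim V\ge2k$ in Lemma 3.6. As before, we may assume that $\ell$ is admissible, since the ratio is at least one.

Put $a=\lambda_k(MK)$. The inequality $v^TMv\ge a\|v\|_*^2$ holds on a subspace of codimension $k-1$. Intersecting it with $V$, we find a $k$-dimensional subspace of $E$ on which

$$\langle v,f(S)v\rangle\gtrsim a\ell^{-4}\|v\|^2.$$

Since $E$ is invariant under $f(S)$, it contains $k$ orthogonal eigenvectors of $f(S)$ with eigenvalues $\gtrsim a\ell^{-4}$. For $v$ in their span and $z=Dv$,

$$z^TM^{-1}z=\langle v,f(S)^{-1}v\rangle\lesssim a^{-1}\ell^4\|v\|^2.$$

On the other hand, $\|Sv\|\le C_1\ell^{-2}\|v\|$. Lemma 3.1, at a small fixed multiple of the scale $\ell$, provides $y$ with $\|v-y\|\le\|v\|/2$ and $\|y\|_*\lesssim\ell^{-\sigma}\|v\|$. Then

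$$\tfrac12\|v\|^2\le z^Ty\le(z^TKz)^{1/2}\|y\|_*,$$

so $z^TKz\gtrsim\ell^{2\sigma}\|v\|^2$. The eigenvalues of $MK$ are also the stationary values of $z^TKz/z^TM^{-1}z$. Therefore $\lambda_{n+1-k}(MK)\gtrsim a\ell^{2\sigma-4}$. The last assertion follows from Theorem 3.7. $\square$

**3.4. A criterion for clustering.** We turn to $\sigma=\tau=3$, which includes the example $d=2$, $\nu=2$ of [2]. Along a sequence of meshes with $h\to0$, call the spectrum *clustered* if all but $o(n)$ eigenvalues lie in intervals of the form $[a_n,Ca_n]$, with $C$ fixed.

Define bounded symmetric $d\times d$ matrices $B_i$, and their mean variation $\beta$, by

$$(D^{-1}\mathcal Lq)_i=-B_i:\nabla^2q\ \ \text{for all quadratics }q,\qquad \beta^2=\frac1n\sum_{i\sim j}|B_i-B_j|^2.$$

The sum runs over the edges joining two sites. Let $O_i$ be the ball of radius two about $x_i$, and let $H_i$ be the mean of $\nabla^2F$ over $O_i$. Apply (2.5) to $F$ minus a quadratic with Hessian $H_i$. Poincaré's inequality gives

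$$|(D^{-1}\mathcal LF)_j+B_j:H_i|\lesssim|F|_{3,O_i}\qquad(j=i\text{ or }j\sim i).\tag{3.6}$$

**THEOREM 3.9.** *In the setting of §2 with $\sigma=3$, the spectrum of $M_3K$ is clustered if and only if $\beta\to0$.*

*Proof.* Suppose that $\beta$ stays away from zero along a subsequence. On each such mesh, some normalized quadratic $q$ satisfies $\sum_{i\sim j}((B_i-B_j):\nabla^2q)^2\gtrsim n$. Repeat the construction (3.3) with this $q$, selecting cubes whose share of this sum is $\gtrsim\ell^d$. Then

$$m_3(\underline U)=|(S\underline U)_h|_1^2\gtrsim1,\qquad \|\underline U\|_*^2\lesssim\ell^{-2}.$$

For every fixed large $\ell$, a positive fraction of the eigenvalues is thus $\gtrsim\ell^2$. Half of them are $O(1)$ by Lemma 3.2, so there is no cluster.

Conversely, let $\beta\to0$, and fix a large $r$. Call a site *good* if its distance from $\partial\Omega$ exceeds $2r$ and $|B_j-B_k|\le r^{-2}$ on every edge within distance $2r$ of it. There are $O(n\beta^2r^{d+4}+nhr)=o(n)$ bad sites. We prove each of the two inequalities in $m_3(u)\asymp\|u\|_*^2$ on a subspace of codimension $O(nr^{-d})+o(n)$, with constants independent of $r$. Since $r$ is arbitrary, this proves clustering.

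For the upper bound, impose the conditions in (3.1) that give $|F_u|_{2,\Omega}\lesssim r\|u\|_*$. Also require $Su$ to vanish at the bad sites and their neighbors. Only edges between good sites then contribute to $m_3(u)$, and (3.6) gives

$$m_3(u)\lesssim|F_u|_3^2+r^{-4}|F_u|_{2,\Omega}^2\lesssim\|u\|_*^2.$$

For the lower bound, we first show that $B_i$ is nearly scalar at good sites. Let $\eta\ge0$ be a smooth bump supported in the unit ball and equal to one near the origin. Put

$$\eta_{ij}=\eta\big((x_j-x_i)/r\big),\qquad b_i=\frac{\sum_j\eta_{ij}\int\psi_j}{\sum_j\eta_{ij}D_{jj}}.$$

Both sums are of order $r^d$. Hence $b_i\asymp1$, and $|b_i-b_j|\lesssim1/r$ on edges. At a good site $x_i$, sum (2.5) for quadratics against the weights $\eta_{ij}$. The gradient of $\sum_j\eta_{ij}\psi_j$ is $O(1/r)$, so

$$\sum_j\eta_{ij}D_{jj}B_j=\Big(\sum_j\eta_{ij}\int\psi_j\Big)I+O(r^{d-1}).$$

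Each site in this sum is joined to $x_i$ by a path of $O(r)$ nearby edges, so $B_j=B_i+O(1/r)$. It follows that

$$B_i=b_iI+O(1/r).\tag{3.7}$$

Now require $u$ to be orthogonal to the eigenvectors of $S$ with eigenvalues below $r^{-2}$. By (2.8) these are $O(nr^{-d})$ conditions, and they ensure $\|Su\|^2\le r^2m_3(u)$. The vector $g$ with entries $g_i=(Su)_i/b_i$ therefore satisfies

$$|g_h|_1+\|g\|/r\lesssim m_3(u)^{1/2}.$$

Extend $g_h$ by zero, and let $U$ be its Newtonian potential multiplied by a cutoff at scale $1/h$ that equals one on $\Omega$. Interior elliptic regularity in the original units gives

$$-\Delta U=g_h\ \text{in }\Omega,\qquad \|U\|_*\lesssim|g_h|_1,\qquad |U|_2\lesssim\|g\|.$$

The mean of $g_h$ over $O_i$ is $g_i+O(|g_h|_{1,O_i})$. Thus at good sites, (3.6) and (3.7) give

$$|(S\underline U-Su)_i|\lesssim|U|_{3,O_i}+|g_h|_{1,O_i}+r^{-1}|U|_{2,O_i}.$$

Require the left side to vanish at the bad sites, which adds $o(n)$ linear conditions on $u$. By Lemma 3.1,

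$$\|u\|_*\lesssim\|U\|_*+\|S(u-\underline U)\|\lesssim m_3(u)^{1/2}.\qquad\square$$

For example, suppose that away from $o(n)$ sites the mesh is a fixed smooth deformation of a lattice triangulation whose vertex stars are translates of one another. With $D=I$, neighboring $B_i$ then differ by $O(h)$, and the spectrum clusters. On a nonuniform rectangular grid in the plane, cut by diagonals, $B_i=(a_i/D_{ii})I$, where $a_i$ is the Voronoi area of $x_i$. There $D=\operatorname{diag}(a_i)$ always gives a cluster, whereas $L^3$ gives one only if the areas vary slowly in mean square.

**4. Practical consequences.** We now relate the spectrum to the solver and consider two models of scattered sites.

**4.1. Deflation.** For $W\in\mathbb R^{n\times t}$ of full rank, let $C=K-KW(W^TKW)^{-1}W^TK$. With preconditioner $M$ and block size $s$, the convergence estimate of [2] is governed by

$$\kappa(W,s)=\lambda_n(MC)/\lambda_{t+s}(MC).$$

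If the columns of $Y$ are a basis of $\ker W^T$, then $C=Y(Y^TK^{-1}Y)^{-1}Y^T$. The nonzero eigenvalues of $MC$ are therefore the stationary values of $u^TMu/\|u\|_*^2$ on $\ker W^T$.

**COROLLARY 4.1.** *Let $s\ge1$ and $t+s\le n/2$. Under the hypotheses of Theorem 3.7, with $M=M_\tau$,*

$$\min_W\kappa(W,s)\asymp\rho(t+1)\Big(\frac n{t+s}\Big)^{2(\tau-2)/d}.$$

*On an irregular mesh, every $M=Df(S)$ as in Theorem 3.8 and every $W$ give $\kappa(W,s)\gtrsim(n/(t+s))^{2(\sigma-2)/d}$.*

*Proof.* By interlacing, $\kappa(W,s)\ge\lambda_{n-t}(MK)/\lambda_{t+s}(MK)$. Theorems 3.7 and 3.8 give the lower bounds. For the upper bound, deflate the $\lfloor t/2\rfloor$ smallest and the $\lceil t/2\rceil$ largest eigenvalues. $\square$

Take an irregular mesh with $d=2$, $\nu=2$, and $s\asymp t\ge n^{3/8}$. The best $\kappa$ is then of order $(n/t)^2$ for $L^3$, but of order $n/t$ for $L^2$. Without deflation, $L^3K$ has condition number of order $n^{7/2}$, which exceeds the bound $O(n^3)$ for $K$ itself in (3.2).

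The situation is much better for $\sigma=2$, which covers Whittle's covariance in the plane and the exponential covariance in space. Here no eigenvector computation is needed.

**COROLLARY 4.2.** *Let $\sigma=2$ and $M=M_2$, on any mesh of §2. Let $W$ consist of the columns of the identity that belong to the sites within distance two of $\partial\Omega$. Then $t\lesssim n^{1-1/d}$ and $\kappa(W,s)\lesssim1$. Conversely, any $W$ with $t+s\le n/2$ and $\kappa(W,s)\lesssim1$ has $t\gtrsim n^{1-1/d}$.*

*Proof.* If $W^Tu=0$, then $(Lu)_i=0$ at the sites in $\Gamma$, and $(Lu)_i=(\mathcal LF_u)_i$ at the others. Hence $\|Su\|\lesssim|F_u|_2\lesssim\|u\|_*$. Lemma 3.1 gives the reverse inequality. The converse follows from Corollary 4.1. $\square$

**4.2. Perturbed meshes.** Irregularity is typical, whatever mesh one starts from.

**THEOREM 4.3.** *Take any mesh of §2 and fix $0<\epsilon\le\epsilon_0(\gamma)$. Displace the sites independently and uniformly in balls of radius $\epsilon$, in mesh units, keeping the connectivity. With probability at least $1-e^{-cn}$, the new mesh is irregular. Here $c$ and $\delta_0$ depend only on $\epsilon$, $\gamma$, and $d$.*

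*Proof.* For small $\epsilon_0$, the new mesh is valid and quasi-uniform. Let $q(x)=(x^{(1)}+\mathrm ix^{(2)})^2$. Its real and imaginary parts are harmonic, and it is not affine on any hyperplane.

Condition on all vertices except $x_i=x$. An element with apex $x$ and opposite facet $\Phi$ contributes

$$\frac{|\Phi|}d\cdot\frac{q(x)-a_\Phi(x)}{t_\Phi(x)}$$

to $(\mathcal Lq)_i$. Here $t_\Phi>0$ is the height above $\Phi$, and $a_\Phi$ is the affine function that interpolates $q$ at the vertices of $\Phi$ and is constant in the normal direction.

Facets in a common hyperplane have the same denominator. Their numerators add up to a positive multiple of $q$ plus an affine function, which cannot vanish identically on that hyperplane. Thus $(\mathcal Lq)_i$ is a rational function of $x$ with a pole, and its mean square over the ball is positive.

This argument applies to any finite family of nondegenerate simplices with a common apex. The families that can occur lie, up to translation, in a compact set, on which the mean square is continuous. Hence $\mathbb E|(\mathcal Lq)_i|^2\gtrsim1$ uniformly in $i$. Each displacement affects a bounded number of bounded terms of $\sum_i|(\mathcal Lq)_i|^2$, and the bounded differences inequality [10] completes the proof. $\square$

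**4.3. Uniformly distributed sites.** Independent uniform sites, which also appear in [2], do not give a quasi-uniform mesh. Nevertheless, the argument for the upper tail is local enough to apply.

**THEOREM 4.4.** *Let $d=2$ and $\sigma>2$, and let the $n$ sites be independent and uniform in the unit square. Add any boundary vertices outside the square whose convex hull contains it in its interior, and let $L$ come from the Delaunay triangulation. Normalize $K$ with $h=n^{-1/2}$. There is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,*

$$\lambda_{\lceil cn\rceil}(L^3K)\lesssim1,\qquad \lambda_{n+1-k}(L^3K)\gtrsim(n/k)^{\sigma-2}\quad(1\le k\le cn).$$

*In particular, the spectrum is almost surely not clustered.*

*Proof.* Work in units of $h$; estimates (2.1)–(2.3) do not depend on the mesh. Form a pattern from the points of the unit equilateral lattice that lie in an open square of large fixed side $b$, centered at the lattice point $p_0=0$. Put $p_1=(1,0)$, and move the point $(-1,0)$ slightly toward $p_0$. The Voronoi cell of $p_0$ is now smaller than that of $p_1$.

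Tile the plane by cells of side $b$. Call a cell inside the sampling square *good* if it contains exactly one site within distance $\epsilon$ of each point of the translated pattern, and no other sites. Take $\epsilon$ small and fixed. By the empty circle property, the Delaunay triangles within distance ten of the center of a good cell are perturbed lattice triangles. The two Voronoi areas still differ by a fixed amount.

Each cell is good with probability bounded below, and moving one site changes the number of good cells by at most two. By [10], there are $\gtrsim n$ good cells with probability at least $1-e^{-cn}$.

Let $\ell\le1/h$ be a multiple of $b$, and group the cells into squares $Q$ of side $\ell$. Select $\gtrsim n\ell^{-2}$ squares, with disjoint dilates $7Q$, that contain $\gtrsim\ell^2$ good cells each. Form $U$ as in (3.3) with $q=|x|^2$, and let $u=\underline U$. Then $\|u\|_*\lesssim\ell^{2-\sigma}$.

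By the cotangent formula, $(\mathcal Lq)_i$ is $-4$ times the Voronoi area of $x_i$. In every good cell of $Q$, the values of $Lu$ at the sites near $p_0$ and $p_1$ therefore differ by $\gtrsim|c_Q|$. Hence

$$u^TL^3u=|(Lu)_h|_1^2\gtrsim\sum_Qc_Q^2\ell^2=1.$$

Choosing $\ell\asymp(n/k)^{1/2}$ proves the second estimate.

For the first, let $u$ be supported on the central sites of the good cells, so that $u^TL^3u\lesssim\sum u_i^2$. Split $F=F_u$ at scale one. On a good cell $P$, some polynomial of degree less than $J$ approximates $F$ uniformly with error

$$O\big(|F^\flat|_{J,P}+\|F^\sharp\|_{H^2(P)}\big).$$

The function $F$ vanishes at the noncentral sites of $P$. For large $b$ and small $\epsilon$, these sites determine such polynomials stably, so the central value of $F$ obeys the same bound. Summing squares and using (2.2) gives $\sum u_i^2\lesssim\|u\|_*^2$ on a subspace of dimension $\gtrsim n$. The final assertion follows from the two estimates and the Borel–Cantelli lemma. $\square$

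**5. Conclusion.** We have found the order of every eigenvalue of a Matérn matrix preconditioned by a power $\tau\ge2$ of the stiffness matrix, for $\sigma\ge2$ and irregular quasi-uniform meshes of a convex polytope in two or three dimensions. At Sobolev order two, the square of the stiffness matrix and a boundary deflation give a bounded condition number. Above that order, no function of the stiffness matrix clusters the spectrum on such meshes, and the square is optimal in order once the boundary outliers are discarded. Two questions remain open here: matching upper and lower bounds for independent uniform sites, and sharp CG iteration counts, which depend on the spacing of the eigenvalues as well as on their size.
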